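# Strong Convergence of Progressive Decoupling in Convex Optimal Control Under Quadratic Growth on Singular Arcs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rockafellar showed that progressive decoupling, applied to an autonomous convex problem of Bolza and its dual, generates arcs whose derivatives converge weakly in $\mathcal L^2$. We strengthen this, assuming that the Hamiltonian is finite and an optimal primal-dual pair exists. The derivatives stay uniformly bounded if they start bounded, and they converge strongly off the singular times of the limit. They converge strongly on the whole interval under a quadratic growth condition in the singular directions. They also do so if the $\mathcal L^2$ error in the arcs after $k$ iterations is $o(k^{-1/2})$ along a subsequence. An example with five state variables shows that strong convergence can otherwise fail, and that neither the exponent $2$ nor the exponent $1/2$ can be relaxed.

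**Keywords:** *progressive decoupling algorithm, convex problems of Bolza, strong convergence, singular arcs, generalized Legendre–Clebsch condition, Douglas–Rachford splitting.*

## 1 Introduction

Decomposition methods in Hilbert space usually come with a guarantee of weak convergence. In optimal control this leaves room for the computed velocities and controls to oscillate ever faster without approaching the optimal ones. This paper gives conditions that exclude such behavior for the *progressive decoupling algorithm* [15].

The algorithm minimizes a closed proper convex function $\Phi$ over a closed subspace $\mathcal S$ of a Hilbert space $\mathcal H$. It has a parameter $r>0$. From $z^k\in\mathcal S$ and $w^k\in\mathcal S^\perp$ it computes

$$\hat z^k=\operatorname{argmin}_z\Big\{\Phi(z)-\langle w^k,z\rangle+\frac r2\|z-z^k\|^2\Big\},\tag{1.1}$$

$$z^{k+1}=\operatorname{proj}_{\mathcal S}\hat z^k,\qquad w^{k+1}=w^k-r(\hat z^k-z^{k+1}).\tag{1.2}$$

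If some $(z,w)\in\mathcal S\times\mathcal S^\perp$ has $w\in\partial\Phi(z)$, then $(z^k,w^k)$ converges weakly to such a pair [15, Theorem 1], [18].

Rockafellar [17] applied this to the problem of Bolza

$$(P)\qquad\text{minimize }\int_{t_0}^{t_1}L(x(t),\dot x(t))\,dt+l(x(t_0),x(t_1)),$$

where $L$ and $l$ are closed proper convex functions on $\mathbb R^n\times\mathbb R^n$. The dual problem, over arcs $p(\cdot)$, is formed in the same way from $\widetilde L(p,q)=L^*(q,p)$ and $\widetilde l(p_0,p_1)=l^*(p_0,-p_1)$. The Hamiltonian is

$$H(x,p)=\sup_y\{p\cdot y-L(x,y)\}.$$

Step (1.1) then splits into independent minimizations, one for each $t$ and one for the endpoints. The main result of [17], its Theorem 3.5, says that the generated arcs $x^k,p^k$ converge pointwise to solutions, with weak $\mathcal L^2$ convergence of their derivatives. Section 4 of [17] leaves open whether initially bounded derivatives remain uniformly bounded.

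General theory does not decide whether the derivatives converge strongly. The algorithm is a form of Douglas–Rachford splitting, for which strong convergence is known under uniform monotonicity [4, Theorem 26.11] or when the iteration map is odd [2]. Bùi and Combettes [5], using a construction of Hundal [9], showed that it can fail. Bùi, Luo and Wang [6] recently obtained failure for a subspace and a cone. Those examples are not problems of Bolza. The sharper theory of progressive decoupling in [11], [16] is finite-dimensional. In the continuous-time control application of Douglas–Rachford splitting in [7], the cost is strongly convex in the control.

The difficulty lies in *singular arcs*, along which the cost has no strict convexity in the velocity. The simplest instance is

$$\text{minimize }\int_0^2\tfrac12x(t)^2dt\quad\text{subject to }|\dot x(t)|\le1,\ x(0)=1.\tag{1.3}$$

Its solution vanishes on $[1,2]$, where rapid oscillations of $\dot x$ cost almost nothing. Second-order conditions for singular arcs, going back to Kelley [10] and Goh [8], yield growth only in terms of the primitive of the control; see [1]. They cannot make arbitrary minimizing sequences converge strongly.

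We show that a condition of this type does make the sequence generated by the algorithm converge strongly. The reason is that $k$ iterations cannot create substantial oscillation on time scales much shorter than $k^{-1/2}$, while quadratic growth suppresses oscillation on all longer scales. Nothing is assumed about the number or arrangement of the singular arcs, and the algorithm is not modified.

Section 2 puts the iterations in Hamiltonian form, answers the boundedness question, and proves the estimate on time scales. Section 3 contains the main result, Theorem 3.4, and its specialization to linear control systems. Section 4 shows that the exponents in that theorem are sharp. Section 5 discusses what remains.

## 2 Putting the iterations in Hamiltonian form

As in [17], $\mathcal L^q_n$ stands for $\mathcal L^q([t_0,t_1],\mathbb R^n)$ and $\mathcal A^q_n$ for the space of arcs with derivative in $\mathcal L^q_n$. We write $\|\cdot\|_2$ for the $\mathcal L^2$ norm and $\|\cdot\|_E$ for the $\mathcal L^2$ norm over a set $E$. Arcs $x,p\in\mathcal A^2_n$ form an *optimal pair* if

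$$(\dot p(t),p(t))\in\partial L(x(t),\dot x(t))\ \text{ a.e.},\qquad(p(t_0),-p(t_1))\in\partial l(x(t_0),x(t_1)).$$

Equivalently, they solve $(P)$ and its dual with no duality gap [17, Theorem 2.6].

**Assumption 2.1** (standing hypotheses). *The function $H$ is finite everywhere, and an optimal pair exists.*

This follows from the hypotheses of [17, Theorem 3.5]. Those consist of bounds

$$-C(1+|x|^2+|p|+|x||p|)\le H(x,p)\le C(1+|p|^2+|x|+|x||p|)\tag{2.1}$$

and the conditions

$$\operatorname{ri}C_L\cap\operatorname{ri}\operatorname{dom}l\ne\emptyset,\qquad\operatorname{ri}C_{\widetilde L}\cap\operatorname{ri}\operatorname{dom}\widetilde l\ne\emptyset,\tag{2.2}$$

where $C_L$ is the set of endpoint pairs of arcs along which $L$ has a finite integral.

The procedure under study is [17, Algorithm 3.1]. It is (1.1)–(1.2) with $\mathcal H=\mathcal L^2_n\times\mathcal L^2_n\times\mathbb R^n\times\mathbb R^n$ and

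$$\Phi(x,y,x_0,x_1)=\int_{t_0}^{t_1}L(x(t),y(t))dt+l(x_0,x_1),$$

$$\mathcal S=\{(x,\dot x,x(t_0),x(t_1))\mid x\in\mathcal A_n^2\},\qquad\mathcal S^\perp=\{(\dot p,p,p(t_0),-p(t_1))\mid p\in\mathcal A_n^2\}.$$

Subgradients of $\Phi$ are given by $\partial L$ at almost every time and by $\partial l$ at the endpoints. These facts are in [17, Proposition 2.7 and (2.24)] and do not depend on (2.1) or (2.2). Thus $z^k,w^k$ correspond to arcs $x^k,p^k$, and their weak limits $\bar z,\bar w$ correspond to an optimal pair $\bar x,\bar p$.

Let $\Delta$ denote the forward difference in $k$, and put

$$s^k=z^k+r^{-1}w^k,\qquad\hat w^k=w^k-r(\hat z^k-z^k).$$

Then (1.1)–(1.2) say that

$$\hat w^k\in\partial\Phi(\hat z^k),\qquad\hat z^k=z^{k+1}-r^{-1}\Delta w^k,\qquad\hat w^k=w^{k+1}-r\Delta z^k.\tag{2.3}$$

Orthogonality gives $\|\hat z^k-z^k\|=\|\Delta s^k\|$. For any $z\in\mathcal S$, $w\in\mathcal S^\perp$ and $s=z+r^{-1}w$, it also gives $r^{-1}\langle\hat z^k-z,\hat w^k-w\rangle=-\langle s^{k+1}-s,\Delta s^k\rangle$. This is the familiar identity

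$$\|s^{k+1}-s\|^2+\|\Delta s^k\|^2+\frac2r\langle\hat z^k-z,\hat w^k-w\rangle=\|s^k-s\|^2.\tag{2.4}$$

Dividing $L$, $l$ and the dual arcs by $r$ turns the algorithm into the one with parameter $1$. The hypotheses and conclusions of Section 3 are unaffected by this. *We therefore take $r=1$ in the rest of this section and in the proofs of Section 3.*

Let $J(x,p)=(p,x)$, and write

$$X^k=(x^k,p^k),\qquad V^k=J\dot X^k=(\dot p^k,\dot x^k),$$

with $\bar X,\bar V$ defined likewise. The *Hamiltonian mapping* is

$$M(x,p)=\{(q,y)\mid(q,p)\in\partial L(x,y)\}=\partial_x[-H](x,p)\times\partial_pH(x,p);$$

for the equality see [14, Theorem 37.5]. It is maximal monotone, being a partial inverse of $\partial L$, and it is nonempty-valued because $H$ is finite. Hence it has closed graph and convex values, and it is bounded on bounded sets. Since $\bar V(t)\in M(\bar X(t))$ a.e., the function $\bar V$ is essentially bounded.

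**Proposition 2.2** (Hamiltonian form of an iteration). *The functions $\hat X^k=X^{k+1}-\Delta V^k$ and $\hat V^k=V^{k+1}-\Delta X^k$ satisfy*

$$\hat V^k\in M(\hat X^k),\qquad\hat X^k+\hat V^k=X^k+V^k\quad\text{a.e.}\tag{2.5}$$

*With $D^k=(\hat X^k-\bar X)\cdot(\hat V^k-\bar V)\ge0$, one has*

$$\sum_k\Big(\int_{t_0}^{t_1}D^k\,dt+\|\Delta s^k\|^2\Big)<\infty.\tag{2.6}$$

*Moreover $X^k\to\bar X$ uniformly. If $\|\dot X^k-\dot{\bar X}\|_2\to0$ along a subsequence, then this holds along the whole sequence.*

**Proof.** The inclusion in (2.5) is the $\partial L$ part of (2.3), and the equation is immediate. Take $s=\bar s=\bar z+\bar w$ in (2.4). The inner product there is $\int D^kdt$ plus an endpoint term, which is nonnegative by the monotonicity of $\partial l$. This proves (2.6) and shows that

$$\|s^k-\bar s\|^2=\|\dot X^k-\dot{\bar X}\|_2^2+\|X^k-\bar X\|_2^2+\sum_{i=0,1}|X^k(t_i)-\bar X(t_i)|^2$$

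is nonincreasing. Weak convergence in $\mathcal A^2_{2n}$ implies uniform convergence, by the Arzelà–Ascoli theorem. All terms on the right except the first therefore tend to $0$, and the last assertion follows. □

The next result answers the question raised in [17, Section 4].

**Proposition 2.3** (pointwise bound on derivatives). *There is a constant $C_0$ such that*

$$|\dot X^k(t)|\le\max\{C_0,\ |\dot X^0(t)|-k\}\quad\text{for all }k\text{ and almost every }t.\tag{2.7}$$

**Proof.** Let $R$ bound $|X^k(t)|$ for all $k$ and $t$. Put $\varrho=3R+1$, and let $\beta$ bound $M$ on the ball of radius $2\varrho$. Suppose $0\ne V\in M(X)$. Monotonicity between the points $X$ and $2\varrho V/|V|$ gives

$$X\cdot V\ge2\varrho|V|-\beta|X|-2\varrho\beta.$$

Consequently $|X+V|^2\ge|V|^2+4\varrho|V|-\beta^2-4\varrho\beta$. The right side is at least $(|V|+\varrho)^2$ once $|V|$ exceeds a constant $C_1$. Thus

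$$|V|\le\max\{C_1,|X+V|-\varrho\}\quad\text{whenever }V\in M(X).$$

Apply this to (2.5) and use $|V^{k+1}|\le|\hat V^k|+2R$. The result is $|V^{k+1}|\le\max\{C_1+2R,|V^k|-1\}$, and (2.7) follows by induction. □

We now compare the iterates with their own translates in time. This adapts the classical method of difference quotients, and it depends on $L$ being autonomous. For $0<h<t_1-t_0$, write $\delta_hF(t)=F(t+h)-F(t)$, regarded as a function on $[t_0,t_1-h]$.

**Proposition 2.4** (limit on the creation of oscillations). *There are a constant $C$ and a function $\mu$, with $\mu(h)\to0$ as $h\downarrow0$, such that*

$$\|\delta_h\dot X^k\|_2\le\mu(h)+Ch\sqrt k\quad\text{for all }k\text{ and }h.\tag{2.8}$$

**Proof.** Put $a^k=\delta_hX^k$ and $b^k=\delta_hV^k=J\dot a^k$. Monotonicity of $M$, applied to (2.5) at the times $t$ and $t+h$, gives

$$\begin{aligned}0&\le2(a^{k+1}-\Delta b^k)\cdot(b^{k+1}-\Delta a^k)\\&=2a^{k+1}\cdot b^{k+1}-\Delta\big(|a^k|^2+|b^k|^2\big)-|\Delta a^k-\Delta b^k|^2.\end{aligned}$$

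The term $2a^{k+1}\cdot b^{k+1}$ is the time derivative of $a^{k+1}\cdot Ja^{k+1}$. Integrating in $t$ and summing over the iterations, we obtain

$$\|b^k\|_2^2\le\|a^0\|_2^2+\|b^0\|_2^2+\sum_{j=1}^k\big(|a^j(t_0)|^2+|a^j(t_1-h)|^2\big).$$

The first two terms tend to $0$ with $h$. Let $I$ be either $[t_0,t_0+h]$ or $[t_1-h,t_1]$. By (2.7) and the inequality $\sigma-j\le\sigma^2/(4j)$, the corresponding boundary value of $|a^j|$ is at most

$$\int_I|\dot X^j|\,dt\le C_0h+\frac1{4j}\int_I|\dot X^0|^2dt.$$

The squares of these bounds, for $1\le j\le k$, sum to at most $2C_0^2kh^2+(\int_I|\dot X^0|^2dt)^2$. The last term is independent of $k$ and tends to $0$ with $h$. □

## 3 Passing from weak to strong convergence

We first identify the directions in which oscillation could persist.

**Definition 3.1** (singular directions). The space of *singular directions* at time $t$ is

$$W(t)=\{d\in\mathbb R^{2n}\mid\bar V(t)\pm\varepsilon Jd\in M(\bar X(t))\text{ for some }\varepsilon>0\}.$$

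The time $t$ is *singular* if $W(t)\ne\{0\}$, that is, if $\bar V(t)$ is not an extreme point of $M(\bar X(t))$.

**Definition 3.2** (quadratic growth in the singular directions). A $\mathcal C^1$ function $\gamma:\mathbb R^{2n}\to\mathbb R$ is *observed at time $t$*, with constant $\alpha>0$, if

$$(X-\bar X(t))\cdot(V-\bar V(t))\ge\alpha\,|\gamma(X)-\gamma(\bar X(t))|^2\quad\text{when }|X-\bar X(t)|<\alpha,\ V\in M(X).\tag{3.1}$$

*Condition* (Q) holds at $\bar X$ if there are countably many $\mathcal C^1$ functions $\gamma_i$ with the following property. For almost every $t$ and each nonzero $d\in W(t)$, some $\gamma_i$ is observed at $t$ and has $\nabla\gamma_i(\bar X(t))\cdot d\ne0$.

The constants in (Q) need not be uniform in $t$ or $i$. The condition is vacuous if almost no time is singular, as happens when $H$ is differentiable. It also holds if, for almost every singular $t$, the function $H$ is strongly concave-convex near $\bar X(t)$. In that case the coordinate functions serve as the $\gamma_i$.

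The set of times satisfying (3.1) is measurable, since (3.1) is a closed condition on $(\bar X(t),\bar V(t))$. The set of singular times is measurable too, because for each $N$ it is a closed condition that $\bar V(t)\pm Jd\in M(\bar X(t))$ for some $d$ of length $1/N$.

**Proposition 3.3** (from arcs to derivatives). *Let $\gamma$ be $\mathcal C^1$, let $E\subset[t_0,t_1]$ be measurable, and put*

$$g^k=\gamma(X^k)-\gamma(\bar X),\qquad\varphi^k=\nabla\gamma(\bar X)\cdot(\dot X^k-\dot{\bar X}).$$

(a) *There is a constant $C$ such that, for each fixed $\varepsilon>0$,*

$$\|\varphi^k\|_E\le\frac{2\sqrt k}{\varepsilon}\|g^k\|_E+C\varepsilon+o(1)\quad\text{as }k\to\infty.\tag{3.2}$$

(b) *If $\gamma$ is observed at almost every $t\in E$ with the same constant $\alpha$, then $k^{-1}\sum_{j=1}^k\|\varphi^j\|_E^2\to0$.*

**Proof.** For (a), let $h=\varepsilon/\sqrt k$ and $E_h=\{t\in E\mid t+h\in E\}$. The measure of $E\setminus E_h$ tends to $0$. By (2.7) the functions $\varphi^k$ are dominated by a single $\mathcal L^2$ function, so their norms over $E\setminus E_h$ are $o(1)$. For almost every $t\in E_h$,

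$$\varphi^k(t)=\frac{\delta_hg^k(t)}h-\frac1h\int_0^h\delta_\sigma\varphi^k(t)\,d\sigma-\frac1h\int_0^h(\dot g^k-\varphi^k)(t+\sigma)\,d\sigma.$$

We estimate the three terms in $\mathcal L^2(E_h)$. The first has norm at most $2\|g^k\|_E/h$. The second has norm at most $\sup_{\sigma\le h}\|\delta_\sigma\varphi^k\|_2\le C\varepsilon+o(1)$. This comes from (2.8), the uniform continuity of $\nabla\gamma(\bar X(\cdot))$, and the continuity of translation applied to $\dot{\bar X}$. The third has norm $o(1)$, because

$$\dot g^k-\varphi^k=[\nabla\gamma(X^k)-\nabla\gamma(\bar X)]\cdot\dot X^k\to0\quad\text{in }\mathcal L^2.$$

For (b), let $\Lambda$ be a Lipschitz constant for $\gamma$ on a ball containing the $\alpha$-neighborhood of the range of $\bar X$. Take $k$ so large that $|X^{k+1}-\bar X|<\alpha/2$ everywhere. At almost every time in $E$ where $|\Delta V^k|<\alpha/2$, we can apply (3.1) to $(\hat X^k,\hat V^k)$ and get

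$$|g^{k+1}|\le(D^k/\alpha)^{1/2}+\Lambda|\Delta V^k|.$$

Where $|\Delta V^k|\ge\alpha/2$, the same bound holds because $|g^{k+1}|\le\Lambda\alpha/2$. Hence $\sum_k\|g^k\|_E^2<\infty$ by (2.6). Kronecker's lemma then gives $k^{-1}\sum_{j\le k}j\|g^j\|_E^2\to0$. Squaring and averaging (3.2), we find that the upper limit of the averages in (b) is at most $3C^2\varepsilon^2$. Since $\varepsilon$ is arbitrary, it is $0$. □

**Theorem 3.4** (strong convergence of the algorithm). *Under Assumption 2.1, run the algorithm with any $r>0$ from any $X^0=(x^0,p^0)\in\mathcal A^2_{2n}$. Then the arcs $X^k=(x^k,p^k)$ converge uniformly to an optimal pair $\bar X$, and the following hold.*

(a) *There is a constant $C$ with $|\dot X^k(t)|\le C(1+|\dot X^0(t)|)$ for all $k$ and almost every $t$. In particular, Lipschitz starting arcs generate arcs with a common Lipschitz constant.*

(b) *The derivatives $\dot X^k$ converge to $\dot{\bar X}$ strongly in $\mathcal L^2$ on the set of nonsingular times. They converge pointwise at almost every $t$ for which $H$ is differentiable at $\bar X(t)$.*

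(c) *Suppose that* (Q) *holds at $\bar X$, or that*

$$\liminf_{k\to\infty}k^{1/2}\|X^k-\bar X\|_2=0.\tag{3.3}$$

*Then $\dot x^k\to\dot{\bar x}$ and $\dot p^k\to\dot{\bar p}$ strongly in $\mathcal L^2_n$. If $X^0\in\mathcal A^q_{2n}$ with $2<q<\infty$, the convergence is strong in $\mathcal L^q_n$.*

**Proof.** Uniform convergence and (a) come from Propositions 2.2 and 2.3.

By (2.6), $\Delta V^k(t)\to0$ for almost every $t$. For such $t$ we have $\hat X^k(t)\to\bar X(t)$ and $\hat V^k(t)-V^{k+1}(t)\to0$. Since $M$ is locally bounded with closed graph, (2.5) yields

$$\operatorname{dist}\big(V^k(t),M(\bar X(t))\big)\to0\quad\text{a.e.}\tag{3.4}$$

This proves the pointwise statement in (b).

The other statement in (b) rests on Visintin's principle that weak convergence to extreme points is strong [19]. We use Young measures, which also serve for (c). The functions $d^k=\dot X^k-\dot{\bar X}$ are dominated in $\mathcal L^2$. By the fundamental theorem on Young measures [3], [13, Theorem 6.2], every subsequence has a further subsequence for which there is a measurable family of probability measures $\nu_t$ with

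$$\int F(t,d^k(t))\,dt\to\int\Big(\int F(t,\cdot)\,d\nu_t\Big)dt.\tag{3.5}$$

Here $F$ can be any function that is measurable in $t$, continuous in $d$, and bounded in absolute value by a multiple of $1+|d|^2$.

Weak convergence shows that $\nu_t$ has mean $0$ for almost every $t$. By (3.4) and dominated convergence, it is carried by the compact convex set

$$K(t)=\{d\mid\bar V(t)+Jd\in M(\bar X(t))\}.$$

The mean of $\nu_t$ lies in the relative interior of the convex hull of its support. Otherwise some linear function would be nonnegative and not identically zero on the support while having integral $0$. Every $d$ in the support therefore has $\pm\varepsilon d\in K(t)$ for some $\varepsilon>0$. In other words,

$$\operatorname{supp}\nu_t\subset W(t)\quad\text{a.e.}\tag{3.6}$$

Taking $F=|d|^2$ at nonsingular times and $F=0$ elsewhere completes the proof of (b).

Now assume (Q). Let $E_{i,N}$ be the set of times at which $\gamma_i$ is observed with constant $1/N$. By Proposition 3.3(b), every finite sum of the quantities

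$$\|\nabla\gamma_i(\bar X)\cdot d^k\|^2_{E_{i,N}}$$

has averages tending to $0$, and so has lower limit $0$. A diagonal choice gives one subsequence along which all these quantities tend to $0$. Extract $\nu_t$ from that subsequence. For almost every $t$, each $d\in\operatorname{supp}\nu_t$ then satisfies $\nabla\gamma_i(\bar X(t))\cdot d=0$ for all $\gamma_i$ observed at $t$. By (3.6) and (Q), this forces $d=0$. Thus (3.5) gives $\|d^k\|_2\to0$ along a subsequence.

Assume instead (3.3). Apply (3.2) to the coordinate functions, with $E=[t_0,t_1]$, along a subsequence realizing the lower limit. Letting $\varepsilon\downarrow0$ again gives $\|d^k\|_2\to0$ along a subsequence.

In both cases Proposition 2.2 extends the convergence to the whole sequence. The assertion about $\mathcal L^q_n$ follows from (a) and dominated convergence. □

To interpret (Q) in terms of controls, consider the problem

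$$\text{minimize }\int_{t_0}^{t_1}[f(x(t))+g(u(t))]dt+l(x(t_0),x(t_1))\quad\text{with }\dot x=Ax+Bu.\tag{3.7}$$

Here $f$ is convex and $\mathcal C^2$, and $g$ is closed proper convex with $g^*$ finite. For instance, $g$ can be the indicator of a nonempty compact convex set. This is $(P)$ with

$$L(x,y)=f(x)+\min\{g(u)\mid Ax+Bu=y\},$$

for which $H(x,p)=p\cdot Ax+g^*(B^*p)-f(x)$ and

$$M(x,p)=\{\nabla f(x)-A^*p\}\times\big(Ax+B\,\partial g^*(B^*p)\big).$$

Therefore $W(t)=W_0(t)\times\{0\}$ for a subspace $W_0(t)$ of the range of $B$.

**Corollary 3.5** (singular arcs of order one). *Suppose (3.7) has an optimal pair, and let $(\bar x,\bar p)$ be the limit produced by the algorithm. If $\nabla^2f(\bar x(t))$ is positive definite on $W_0(t)$ for almost every $t$, the conclusions of Theorem 3.4(c) hold. This is the case in particular if*

$$B^*\nabla^2f(\bar x(t))B\ \text{ is positive definite at almost every singular time.}\tag{3.8}$$

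*If in addition $B$ is injective, the controls determined in step (1.1) converge strongly in $\mathcal L^2$ to the optimal control generating $\bar x$.*

**Proof.** For $V\in M(X)$, the terms involving $A$ cancel in the left side of (3.1). Monotonicity of $\partial g^*$ leaves

$$(X-\bar X(t))\cdot(V-\bar V(t))\ge(x-\bar x(t))\cdot\big(\nabla f(x)-\nabla f(\bar x(t))\big).\tag{3.9}$$

Write $e=x-\bar x(t)$. The difference of gradients equals $Qe$, where $Q$ is the average of $\nabla^2f$ over the segment from $\bar x(t)$ to $x$. Since $|Qe|^2\le\|Q\|\,e\cdot Qe$, the functions $\gamma_i(x,p)=\partial f(x)/\partial x_i$ are observed at almost every time. Their gradients all annihilate $(d,0)$ only if $\nabla^2f(\bar x(t))d=0$. Hence (Q) holds.

The control $u^k$ in step (1.1) satisfies $Bu^k=\hat y^k-A\hat x^k$, where $\hat x^k,\hat y^k$ are the first two components of $\hat z^k$. It converges strongly because $\hat z^k\to\bar z$ strongly. □

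Condition (3.8) is the strengthened generalized Legendre–Clebsch condition of order one for (3.7). It holds in example (1.3).

## 4 Showing that the exponents are sharp

We construct a problem of the form (3.7), with state $x=(\xi,c)\in\mathbb R^4\times\mathbb R$:

$$\text{minimize }\int_0^1f(\xi(t),c(t))dt\quad\text{subject to }|\dot\xi|\le1,\ \ \dot c=1,\ \ \xi(0)=\xi(1),\ \ c(0)=0.\tag{4.1}$$

The variable $c$ is a clock. The cost will lead $\xi$ through smaller and smaller circles, traversed at nearly unit speed. The idea of turning slowly through successive orthogonal planes with summable losses is taken from Hundal [9]; see also [6], [12]. The work here is to produce that motion with a single convex function on $\mathbb R^5$ having almost quadratic growth.

For integers $m\ge m_0$, where $m_0$ is a sufficiently large constant, put

$$\omega_m=2\pi\,2^{m^6},\qquad\rho_m=\omega_{m+1}/\omega_m,\qquad\eta_m=m^{-4}.$$

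The numbers $\rho_m$ are integers, $\log\rho_m$ is of order $m^5$, and $\rho_{m+1}/\rho_m\ge2^{30m^4}$. Let

$$\zeta_m(t)=\begin{cases}\omega_m^{-1}(\cos\omega_mt,\ \sin\omega_mt,\ 0,\ 0)&\text{for }m\text{ even},\\ \omega_m^{-1}(0,\ 0,\ \cos\omega_mt,\ \sin\omega_mt)&\text{for }m\text{ odd},\end{cases}$$

and

$$\zeta_{m,i}=\cos\vartheta_i\,\zeta_m+\sin\vartheta_i\,\zeta_{m+1},\qquad\vartheta_i=\frac{i\pi}{2m^2},\qquad0\le i\le m^2.$$

These $1$-periodic arcs are the vertices of an infinite polygon in $\mathcal A^2_4$. For $0\le i<m^2$, the *edge* $j=(m,i)$ is the segment from $\zeta_{m,i}$ to $\zeta_{m,i+1}$, and it belongs to *stage* $m$. Edges are ordered lexicographically. Put

$$a_j=\zeta_{m,i}-\zeta_{m,i+1},\qquad b_j=-\ddot a_j,\qquad\varepsilon_j=\omega_m^{-2}\rho_m^{-9}\eta_m^{\,i}.$$

**Proposition 4.1** (geometry of the polygon). *Let $j=(m,i)$. The following hold at every $t$.*

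(a) *$|a_j|\le\omega_m^{-1}$, $|\dot a_j|\le1$, $|b_j|\le\omega_{m+1}$ and $|\dot b_j|\le\omega_{m+1}^2$.*

(b) *Every arc $\zeta$ in stage $m$ has $|\zeta|\le\omega_m^{-1}$, $\frac34\le|\dot\zeta|\le1$ and $b_j\cdot\zeta\le1$.*

(c) *One has $|b_j\cdot\zeta|\le2\eta_m$ for $\zeta$ on edge $j$, and $b_j\cdot\zeta\le2\eta_m$ for $\zeta$ on any later edge.*

**Proof.** Let $\lambda=2\sin(\pi/(4m^2))$ and $\vartheta=(\vartheta_i+\vartheta_{i+1})/2$. Then

$$a_j=\lambda(\sin\vartheta\,\zeta_m-\cos\vartheta\,\zeta_{m+1}),\qquad b_j=\lambda(\omega_m^2\sin\vartheta\,\zeta_m-\omega_{m+1}^2\cos\vartheta\,\zeta_{m+1}).$$

The arcs $\zeta_m$ and $\zeta_{m+1}$ take values in orthogonal planes. This gives (a), the bounds on $|\zeta|$ and $|\dot\zeta|$, and the identity

$$b_j\cdot\zeta_{m,i'}=\lambda\sin(\vartheta-\vartheta_{i'}).$$

The right side is always at most $1$. It equals $\pm\lambda^2/2$ at the two ends of edge $j$ and is negative for $i'>i$. Since $\lambda^2/2\le2\eta_m$, this settles all assertions within stage $m$.

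In stage $m+1$ we use $b_j\cdot\zeta_{m+1}\le0$ and $|b_j\cdot\zeta_{m+2}|\le1/\rho_{m+1}$. In later stages $|b_j||\zeta|\le1/\rho_{m+1}$. Finally, $1/\rho_{m+1}\le2\eta_m$. □

**Proposition 4.2** (a cost adapted to the polygon). *There is a strictly convex $\mathcal C^2$ function $f$ on $\mathbb R^5$, with bounded Hessian and $f(0,c)=c^2$, that has the following properties.*

(a) *One has $f(\xi,c)>c^2$ for $\xi\ne0$. For each $q>2$ there is $\alpha_q>0$ such that $f(\xi,c)\ge c^2+\alpha_q|\xi|^q$ when $|\xi|\le1$.*

(b) *For every edge $j=(m,i)$ and all $\xi,c,t$,*
$$f(\xi,c)-2tc+t^2\ge\varepsilon_j\big(b_j(t)\cdot\xi-5\eta_m\big).$$

(c) *For $\zeta$ on edge $j=(m,i)$ and all $t$, one has $f(\zeta(t),t)-t^2\le4\eta_m\varepsilon_j$.*

**Proof.** Put $\kappa_m=\omega_m^2\rho_m^4/\eta_m$, and for $j=(m,i)$ form the sup-convolution

$$\phi_j(\xi,c)=\max_{\sigma\in\mathbb R}\{b_j(\sigma)\cdot\xi-\kappa_m(c-\sigma)^2\}.$$

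The function $\phi_j+\kappa_mc^2$ is a maximum of affine functions, so it is convex. Proposition 4.1(a) gives

$$\phi_j(\xi,c)\le\omega_{m+1}|\xi|,\qquad\phi_j(\xi,c)\le b_j(c)\cdot\xi+\eta_m/4\ \text{ if }|\xi|\le\omega_m^{-1}.\tag{4.2}$$

Because $b_j$ has period $2\pi/\omega_m$, the maximum is attained with $|c-\sigma|\le\pi/\omega_m$. Hence $\phi_j$ is Lipschitz with constant $\Lambda_m=8\kappa_m/\omega_m$.

Let $\psi_j$ be the convolution of $\max\{0,\phi_j-4\eta_m\}$ with a standard radial mollifier of radius $\eta_m/\Lambda_m$. Then $\psi_j$ is smooth, $\psi_j+\kappa_mc^2$ is convex, and

$$\max\{0,\phi_j-5\eta_m\}\le\psi_j\le\max\{0,\phi_j-3\eta_m\}.\tag{4.3}$$

In particular $\psi_j$ and $\nabla\psi_j$ vanish where $\xi=0$. The Hessian of $\psi_j$ is bounded by an absolute constant times $\Lambda_m^2/\eta_m=64\,\omega_m^2\rho_m^8\eta_m^{-3}$.

Next define $\chi$ on $[0,\infty)$ by $\chi(0)=\chi'(0)=0$ and

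$$\chi''(\sigma)=\exp\big(-|\log\sigma|^{9/10}\big)\ \text{ for }0<\sigma\le1,\qquad\chi''(\sigma)=1\ \text{ for }\sigma\ge1.$$

The function $\chi''$ is continuous and nondecreasing, with limit $0$ at $0$. Therefore $\chi(|\xi|)$ is strictly convex and $\mathcal C^2$ with bounded Hessian, and

$$\tfrac18\sigma^2\chi''(\sigma/2)\le\chi(\sigma)\le\sigma^2\chi''(\sigma).\tag{4.4}$$

We take

$$f(\xi,c)=c^2+\chi(|\xi|)+\sum_j\varepsilon_j\psi_j(\xi,c).$$

Since $\sum_m\rho_m^{-1}\eta_m^{-3}<\infty$, the Hessians in this series are uniformly summable. Thus $f$ is $\mathcal C^2$ with bounded Hessian. For large $m_0$ we also have

$$\sum_{j=(m,i)}\varepsilon_j\kappa_m\le2\sum_m\rho_m^{-5}\eta_m^{-1}\le\tfrac12.$$

So $f$ is the sum of $\frac12c^2+\chi(|\xi|)$ and a convex function, which makes it strictly convex.

Property (a) follows from (4.4). For (b), choose $\sigma=t$ in the definition of $\phi_j$, and use (4.3) and $\varepsilon_j\kappa_m\le1$.

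For (c), evaluate the terms of $f-c^2$ at $(\zeta(t),t)$, using Proposition 4.1, (4.2) and (4.3).

- The terms with $j'\le j$ vanish.
- The later terms of stage $m$ have $\psi_{j'}\le1$. They contribute at most $2\eta_m\varepsilon_j$.
- The terms of a stage $m'>m$ have $\psi_{j'}\le\omega_{m'+1}/\omega_m$. All these stages together contribute at most
$$2\sum_{m'>m}\omega_m^{-1}\omega_{m'}^{-1}\rho_{m'}^{-8}\le4\,\omega_m^{-2}\rho_m^{-9}(\rho_m/\rho_{m+1})^8.$$
- The term $\chi(|\zeta(t)|)$ is at most $\omega_m^{-2}\exp(-(\log\omega_m)^{9/10})$.

Now $\eta_m\varepsilon_j\ge\omega_m^{-2}\rho_m^{-9}m^{-4m^2}$. For large $m$ this exceeds the third contribution, because $\rho_{m+1}/\rho_m\ge2^{30m^4}$. It also exceeds the fourth, because $(\log\omega_m)^{9/10}$ is of order $m^{5.4}$ while $\log(\rho_m^9m^{4m^2})=O(m^5)$. This proves (c). □

**Theorem 4.3** (sharpness). *With this $f$, problem (4.1) satisfies (2.1) and (2.2) and has a unique optimal pair $\bar X$. Moreover:*

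(a) *For every $r>0$ there is a nonempty open set of starting pairs in $\mathcal A^2_{10}$ from which $\|\dot x^k-\dot{\bar x}\|_2\ge\frac12$ for all $k$.*

(b) *For every $q>2$, condition* (Q) *holds with the exponent $2$ in (3.1) replaced by $q$.*

(c) *For every $q>2$, every $r>0$ and every starting pair, $\sum_k\|X^k-\bar X\|_2^q<\infty$. Hence (3.3) holds with $1/2$ replaced by any smaller exponent.*

**Proof.** Write $p=(p_\xi,p_c)$. We have $H(x,p)=|p_\xi|+p_c-f(x)$ and $0\le f(x)\le C|x|^2$, which gives (2.1).

The sets $\operatorname{dom}l$ and $\operatorname{dom}\widetilde l$ are subspaces. The first contains the endpoint pair of the arc $(0,t)$, which is in the relative interior of

$$C_L=\{|\xi_1-\xi_0|\le1,\ c_1-c_0=1\}.$$

Since $f$ has bounded level sets, $f^*$ is finite near $0$. From $\widetilde L(p,\dot p)=f^*(\dot p)+|p_\xi|+p_c$ it follows that the origin is interior to $C_{\widetilde L}$. This gives (2.2).

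By Proposition 4.2(a), the only primal solution is $\bar x(t)=(0,t)$. The optimality conditions then determine $\bar p(t)=(0,t^2-1)$.

*Proof of* (a). Let $G(z)=\Phi(z)-\Phi(\bar z)-\langle\bar w,z-\bar z\rangle$. If $z\in\operatorname{dom}\Phi$ has first component $(\xi(\cdot),c(\cdot))$, then

$$G(z)=\int_0^1[f(\xi(t),c(t))-2tc(t)+t^2]\,dt.$$

Since $\hat w^k-\bar w\in\partial G(\hat z^k)$, identity (2.4) shows that for $z\in\mathcal S$ and $s=z+r^{-1}\bar w$,

$$\|s^{k+1}-s\|^2\le\|s^k-s\|^2-\|\Delta s^k\|^2+\frac2r\big[G(z)-G(\hat z^k)\big].\tag{4.5}$$

Choose $m_1\ge m_0$ such that $72\sum_{m\ge m_1}m^{-2}\le\frac1{32}$, and such that $\rho_m^{-7}/r\le\eta_m$ and $\omega_m^{-1}\le\eta_m$ for all $m\ge m_1$.

We move a reference arc $\zeta^{(k)}$ along the polygon, starting at $\zeta_{m_1}$. It crosses edge $j=(m,i)$ in $\lceil1/\tau\rceil$ equal steps, where $\tau=\varepsilon_j/r$. On that edge, therefore,

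$$\zeta^{(k+1)}=\zeta^{(k)}-\theta a_j,\qquad\theta=\lceil1/\tau\rceil^{-1},\qquad0\le\tau-\theta\le\tau^2,\qquad\tau\omega_{m+1}^2\le\eta_m.$$

Let $z^{(k)}\in\mathcal S$ correspond to the feasible arc $(\zeta^{(k)}(t),t)$, and put

$$e^k=s^k-z^{(k)}-r^{-1}\bar w.$$

We show that $\|e^0\|^2<\frac1{32}$ implies $\|e^k\|\le\frac14$ for all $k$.

Consider a step on edge $j$ with $\|e^k\|\le1$, and write $d=\|\Delta s^k\|=\|\hat z^k-z^k\|$. Let $\xi^k$ and $\hat\xi^k$ be the $\xi$-parts of the first components of $z^k$ and $\hat z^k$. Then $\|\hat\xi^k-\xi^k\|_2\le d$. Also $|\xi^k(1)-\xi^k(0)|\le2d$, because $\hat z^k$ satisfies the endpoint constraint. Integration by parts gives

$$\int b_j\cdot\hat\xi^k\,dt\ge\int\dot a_j\cdot\dot\xi^k\,dt-2\omega_{m+1}d,\qquad\int\dot a_j\cdot\dot\zeta^{(k)}dt=\int b_j\cdot\zeta^{(k)}dt\ge-2\eta_m.$$

Put $I=\int\dot a_j\cdot(\dot\xi^k-\dot\zeta^{(k)})\,dt$, so that $|I|\le1$. Parts (b) and (c) of Proposition 4.2 now yield

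$$G(z^{(k+1)})-G(\hat z^k)\le\varepsilon_j(11\eta_m-I+2\omega_{m+1}d).$$

Let $\mathbf a\in\mathcal S$ correspond to the arc $(a_j,0)$. By Proposition 4.1(a), $\|\mathbf a\|\le2$ and $|\langle\mathbf a,e^k\rangle-I|\le2/\omega_m$. Applying (4.5) with $z=z^{(k+1)}$, we get

$$\begin{aligned}\|e^{k+1}\|^2&\le\|e^k+\theta\mathbf a\|^2-d^2+2\tau(11\eta_m-I+2\omega_{m+1}d)\\&\le\|e^k\|^2+2(\theta-\tau)I+4\tau/\omega_m+4\tau^2+22\tau\eta_m+4\tau^2\omega_{m+1}^2\\&\le\|e^k\|^2+36\tau\eta_m.\end{aligned}$$

An edge takes at most $2/\tau$ steps, and stage $m$ has $m^2$ edges. That stage thus adds at most $72m^{-2}$ to $\|e^k\|^2$. By induction $\|e^k\|^2\le\frac1{16}$ for all $k$, and so

$$\|\dot x^k-\dot{\bar x}\|_2\ge\|\dot\zeta^{(k)}\|_2-\tfrac14\ge\tfrac12.$$

The requirement $\|e^0\|^2<\frac1{32}$ defines a nonempty open set of starting pairs.

*Proof of* (b). Let $V\in M(X)$ and $|x-\bar x(t)|\le1$. Convexity and Proposition 4.2(a) give

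$$\begin{aligned}(X-\bar X(t))\cdot(V-\bar V(t))&=(x-\bar x(t))\cdot\big(\nabla f(x)-\nabla f(\bar x(t))\big)+|p_\xi|\\&\ge f(x)-2tc+t^2+|p_\xi|\ \ge\ \alpha_q'|x-\bar x(t)|^q\end{aligned}\tag{4.6}$$

for some $\alpha_q'>0$. Since $W(t)$ lies in the $x$-space, the coordinates of $x$ serve as the functions $\gamma_i$.

*Proof of* (c). Only (4.6), the Lipschitz continuity of $\nabla f$ and the form of the constraints will be used, so we may rescale to $r=1$. Let $\beta_k$ be the $k$th term of the convergent series (2.6). Take $k$ so large that $\beta_k\le1$ and $|x^{k+1}-\bar x|\le\frac12$ everywhere. Then

$$|x^{k+1}-\bar x|^q\le C(D^k+|\Delta V^k|^2)\quad\text{a.e.}$$

This follows from (4.6) where $|\Delta V^k|\le\frac12$, and it is trivial elsewhere. Hence $\|x^{k+1}-\bar x\|_2\le C\beta_k^{1/q}$.

By (2.5), $\dot p^{k+1}=\nabla f(x^{k+1}-\Delta\dot p^k)+\Delta x^k$. Therefore $\|\dot p^{k+1}-\dot{\bar p}\|_2\le C\beta_k^{1/q}$ as well. The equality in (4.6) is valid for all $X$, and it gives $\int|p_\xi^{k+1}|dt\le\beta_k+\beta_k^{1/2}$. The endpoint part of (2.3) gives $|p_c^{k+1}(1)|\le\beta_k^{1/2}$, because $c(1)$ is unconstrained. Together these estimates yield $\|X^{k+1}-\bar X\|_2^q\le C\beta_k$, which proves (c). □

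## 5 Further consequences and remaining questions

Theorem 3.4(c) can be read as a dichotomy valid under Assumption 2.1 alone. Either the derivatives converge strongly, or there is $\alpha>0$ such that $\|X^k-\bar X\|_2\ge\alpha k^{-1/2}$ for all large $k$. Theorem 4.3 shows that the first alternative can fail even with a strictly convex $\mathcal C^2$ state cost and a unique solution. Smooth starting arcs do not prevent this, since the open set in Theorem 4.3(a) contains some.

Proposition 3.3(b) gives information when only some of the singular directions are observed. Suppose, for example, that Assumption 2.1 holds and $L(x,y)-\alpha|x|^2$ is convex for some $\alpha>0$. Then the coordinates of $x$ are observed with a uniform constant, so

$$\frac1k\sum_{j=1}^k\|\dot x^j-\dot{\bar x}\|_2^2\to0.$$

The averaged primal arcs thus converge strongly in $\mathcal A^2_n$, with no further condition on the dual problem.

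Condition (Q) is sufficient for strong convergence, and we do not claim that it is necessary. Corollary 3.5 does not cover singular arcs of higher order, such as the one in Fuller's problem. For those, Theorem 3.4(b) gives strong convergence off the singular times, but the behavior on the singular arc is not settled here. We also have not determined the least state dimension in which strong convergence can fail.

Two structural assumptions were essential to the arguments. Finiteness of $H$, which excludes state constraints, gave the local boundedness behind Proposition 2.3. Autonomy gave the comparison of different times in Proposition 2.4. An extension to time-dependent data would need a quantitative substitute for that comparison.
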